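\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Fix}{Fix}

\title{A Short Convergence Proof for Distributed Krasnosel'ski\u{\i}--Mann Iterations of Multi-Agent Nonexpansive Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li and Xie that the distributed Krasnosel'ski\u{\i}--Mann (D-KM) iteration over time-varying digraphs converges weakly to a fixed point of an average of nonexpansive operators. One energy estimate, closed by the Cauchy--Schwarz inequality along a path, yields boundedness, consensus and summability of the residuals together. Neither an estimate for products of stochastic matrices nor a convergence theorem for inexact iterations is used. The same calculation covers the block-coordinate (D-BKM) iteration. It also shows that three of the original hypotheses are unnecessary: bounded displacements, monotone stepsizes, and a coordinator who selects the blocks.

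\medskip
\noindent\emph{Key words:} Distributed algorithms; nonexpansive operators; fixed point; time-varying digraphs; weak convergence; block-coordinate methods.
\end{abstract}

\section{Introduction}\label{s1}

Many problems in convex optimization and numerical analysis reduce to finding a fixed point of a nonexpansive operator, and the Krasnosel'ski\u{\i}--Mann (KM) iteration \cite{kras,mann} is the basic method for doing so \cite{bc}. In a network, the data of the problem are spread over agents who can talk only to their neighbors. Distributed methods for local operators with a common fixed point were studied, for example, in \cite{fm,lf}.

Li and Xie \cite{lx} treated the case in which only the average of the local operators has a fixed point. They introduced the D-KM iteration and proved that it converges weakly in a real Hilbert space \cite[Theorem~1]{lx}. They also proved an almost sure counterpart for the D-BKM iteration \cite[Theorem~2]{lx}. Later work developed other algorithms for this problem, aimed at linear convergence \cite{lmx} or at biased stochastic operators and reduced communication \cite{lxy}.

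The proof in \cite{lx} has two stages. First, a decay rate for the disagreement between agents is imported from \cite{xyt}; this requires the local displacements to be bounded in advance. Then three recursions are derived for the network mean, concerning its distance to a fixed point, the square of that distance, and its residual. The D-BKM iteration takes a separate and longer calculation. The shortest route through the literature known to the present writer keeps the same two stages. It combines the geometric convergence of products of the weight matrices \cite{no,noot} with a convolution estimate, and then applies the convergence theorem for KM iterations with summable errors \cite{comb,bcp}. That route is brief only while the matrix estimate and the inexact KM theorem are quoted without proof. A recent one-step Lyapunov analysis for time-varying networks \cite{alg} also starts from a contraction property of matrix products.

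This paper removes the first stage. The contributions are as follows.
\begin{enumerate}
\item Theorem~1 of \cite{lx} is proved from one energy identity and one path inequality. No decay rate for the disagreement is needed, and the only result quoted is that bounded sequences in a Hilbert space have weakly convergent subsequences.
\item The proof uses neither bounded displacements nor monotone stepsizes, so applications require no separate boundedness argument.
\item Taking conditional expectations in the same identity proves Theorem~2 of \cite{lx}. The agents may choose their blocks separately, a case left open in \cite[Remark~3]{lx}.
\end{enumerate}

The ingredients have precedents, and the simplification comes from how they are combined. Sums of squared distances to a fixed point are used in \cite{lf}. The energy identity is a variant of the variance identity in \cite[Lemma~1]{noot}. Path estimates are classical for Markov chains \cite{ds} and appear for consensus in \cite{nl}. Measuring the local operators at a solution, in place of a uniform bound, is familiar from decentralized stochastic gradient methods \cite{kol} and stochastic KM iterations \cite{ccp}. The fact about scalar sequences in Step~2 below is of the type given in \cite{ais}, and its proof by cubes is a discrete form of an argument for Barb\u{a}lat's lemma \cite{tao}. Step~3 writes out the standard arguments of Browder \cite{browder} and Opial \cite{opial}. The weighted norm and the separability argument for random blocks follow \cite{cp}; that norm is also used in \cite{lf,lx}.

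Section~\ref{s2} fixes the setting, Section~\ref{s3} states the theorems, Section~\ref{s4} gives applications, and Section~\ref{s5} concludes. Complete proofs are in the Appendix.

\section{Preliminaries and problem formulation}\label{s2}

\subsection{Preliminaries}

\emph{Notations:} Throughout, $(\HH,\langle\cdot,\cdot\rangle)$ is a real Hilbert space with norm $\|\cdot\|$, and $[N]:=\{1,\dots,N\}$. The identity operator is $Id$, the fixed point set of $T$ is $\Fix(T)$, and $\rightharpoonup$ means weak convergence.

Let $T:\HH\to\HH$ be \emph{nonexpansive}, that is, $1$-Lipschitz, and put $U:=Id-T$. Expanding $\|(x-y)-(Ux-Uy)\|^2\le\|x-y\|^2$ gives
\begin{equation}\label{coco}
\|Ux-Uy\|^2\le 2\langle Ux-Uy,\,x-y\rangle,\qquad x,y\in\HH .
\end{equation}
In particular, $U$ is $2$-Lipschitz.

\subsection{Problem formulation}

Agent $i\in[N]$ holds a nonexpansive operator $F_i:\HH\to\HH$, and the agents seek a fixed point of
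\[
F:=\frac1N\sum_{i=1}^N F_i .
\]

\begin{assumption}[Solvability]\label{a1}
$\Fix(F)\neq\emptyset$.
\end{assumption}

\begin{remark}
This assumption is tacit in \cite{lx}, whose proofs begin by choosing a point of $\Fix(F)$. It cannot be omitted: the operators $F_i(x)=x+1$ on $\mathbb{R}$ meet all the conditions stated there and have no fixed point.
\end{remark}

Communication at time $k\ge0$ is described by a nonnegative $N\times N$ matrix $A_k=(a_{ij,k})$. Its digraph $\mathcal{G}_k$ has an edge from $j$ to $i$ exactly when $a_{ij,k}>0$.

\begin{assumption}[Network]\label{a2}
Every $A_k$ is doubly stochastic with positive diagonal, and its positive entries are at least a fixed $\underline a>0$. For some integer $Q\ge1$, each union $\mathcal{G}_{k+1}\cup\dots\cup\mathcal{G}_{k+Q}$, $k\ge0$, is strongly connected.
\end{assumption}

\section{Main results}\label{s3}

\subsection{The D-KM iteration}

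Starting from arbitrary $x_{i,0}\in\HH$, the D-KM iteration of \cite{lx} is
\begin{equation}\label{dkm}
\hat x_{i,k}=\sum_{j=1}^N a_{ij,k}x_{j,k},\qquad
x_{i,k+1}=\hat x_{i,k}+\alpha_k\big(F_i(\hat x_{i,k})-\hat x_{i,k}\big).
\end{equation}

\begin{assumption}[Stepsizes]\label{a3}
$\alpha_k\in(0,1]$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, the sequences $(x_{i,k})_{k\ge0}$ defined by \eqref{dkm} are bounded, and there is $w\in\Fix(F)$ such that $x_{i,k}\rightharpoonup w$ for every $i\in[N]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{p1}.
\end{proof}

\begin{remark}
Theorem~\ref{t1} contains \cite[Theorem~1]{lx}. The network assumption is the same. The stepsizes there are nonincreasing with $\sum_k\alpha_k\alpha_{\lfloor k/2\rfloor}<\infty$, which implies $\sum_k\alpha_k^2<\infty$. The further hypothesis $\sup_{i,x}\|F_i(x)-x\|<\infty$ made there is not needed.
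\end{remark}

\begin{remark}
The idea of the proof is to follow $\sum_i\|x_{i,k}-z\|^2$ for $z\in\Fix(F)$ and to keep the amount dissipated by averaging. Summed over time, this dissipation controls the squared disagreement $d_k^2$. Since the vectors $z-F_i(z)$ add up to zero, the local steps raise the energy by only $O(\alpha_kd_k+\alpha_k^2)$. The dissipation absorbs this increase, up to a multiple of $\sum_k\alpha_k^2$.
\end{remark}

\subsection{The D-BKM iteration}

Now let $\HH=\HH_1\oplus\dots\oplus\HH_m$ be separable, and let a subscript $l\in[m]$ indicate the component in $\HH_l$. The initial points are arbitrary $\HH$-valued random variables. With $\hat x_{i,k}$ as in \eqref{dkm}, consider
\begin{equation}\label{dbkm}
x_{il,k+1}=\hat x_{il,k}+b_{il,k}\,\alpha_k\big(F_{il}(\hat x_{i,k})-\hat x_{il,k}\big),\qquad i\in[N],\ l\in[m].
\end{equation}
Let $\chi_k$ be the $\sigma$-algebra generated by all iterates up to time $k$. The random variables $b_{il,k}\in\{0,1\}$ are required to satisfy
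\begin{equation}\label{samp}
\mathbb{P}(b_{il,k}=1\mid\chi_k)=p_l>0
\end{equation}
for constants $p_1,\dots,p_m$. Their joint distribution is otherwise arbitrary. Define
\[
\langle x,y\rangle_p:=\sum_{l=1}^m\frac{\langle x_l,y_l\rangle}{p_l},\qquad \|x\|_p^2:=\langle x,x\rangle_p .
\]
Since $\|x\|^2\le\|x\|_p^2\le\|x\|^2/\min_l p_l$, the two norms give the same notions of boundedness and weak convergence.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{samp}, almost surely the sequences $(x_{i,k})_{k\ge0}$ defined by \eqref{dbkm} are bounded and have a common weak limit in $\Fix(F)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{p2}.
\end{proof}

\begin{remark}
In \cite[Theorem~2]{lx} a coordinator broadcasts the active block, so that $b_{il,k}$ does not depend on $i$. This is a special case of \eqref{samp}. So is the case in which each agent privately draws its own block from a distribution agreed beforehand.
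\end{remark}

\section{Applications}\label{s4}

The three applications in \cite{lx} now follow directly. Assumptions \ref{a2} and \ref{a3} are in force, and statements about \eqref{dbkm} hold almost surely in the setting of Theorem~\ref{t2}.

\subsection{Distributed gradient descent}

Let each $f_i:\HH\to\mathbb{R}$ be convex with an $L$-Lipschitz gradient, and let $0<\tau\le2/L$. Then $F_i=Id-\tau\nabla f_i$ is nonexpansive \cite{bc}, and $\Fix(F)$ is the set of minimizers of $\sum_if_i$. If a minimizer exists, both iterations converge weakly to one. The gradients need not be bounded.

\subsection{The shortest distance problem}

Let $F_i$ be the projection onto a nonempty closed convex set $X_i$. This is the previous case with $f_i=\frac12\operatorname{dist}(\cdot,X_i)^2$ and $\tau=L=1$. A minimizer exists as soon as one $X_i$ is bounded, because $\sum_if_i$ is then coercive. Compactness of the sets and the choice $p_l=1/m$, both assumed in \cite[Proposition~1]{lx}, can thus be dropped.

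\subsection{Linear algebraic equations}

On $\mathbb{R}^n$, let $F_i(x)=x-\theta(M_ix-c_i)$, where $M_i$ is symmetric positive semidefinite, $\theta>0$ and $\theta\|M_i\|\le2$. These operators are nonexpansive. If $\sum_iM_ix=\sum_ic_i$ is solvable, both iterations converge to a solution.

\section{Conclusion}\label{s5}

The convergence of the D-KM and D-BKM iterations has been derived from a single energy estimate. The graph connectivity enters only through a path inequality valid for arbitrary sequences, so consensus and boundedness need not be established beforehand. The argument does rely on doubly stochastic weights, and it would be of interest to find an equally short proof for schemes designed for unbalanced digraphs.

\section{Appendix}

\subsection{Proof of Theorem \ref{t1}}\label{p1}

The two lemmas below hold under Assumption~\ref{a2} for \emph{arbitrary} points $x_{i,k}$ and $z$ of any real Hilbert space. Write
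\[
\hat x_{i,k}:=\sum_ja_{ij,k}x_{j,k},\qquad u_{i,k}:=\hat x_{i,k}-x_{i,k+1},\qquad \bar x_k:=\frac1N\sum_ix_{i,k},
\]
and define the energy, the dissipation and the disagreement by
\[
V_k(z):=\sum_i\|x_{i,k}-z\|^2,\quad
S_k:=\sum_{i,j}a_{ij,k}\|x_{j,k}-x_{i,k+1}\|^2,\quad
d_k:=\max_{i,j}\|x_{i,k}-x_{j,k}\|.
\]
Both $\hat x_{i,k}$ and $\bar x_k$ are convex combinations of the $x_{j,k}$, so $\|\hat x_{i,k}-\bar x_k\|\le d_k$.

\begin{lemma}[Energy identity]\label{l1}
\begin{equation}\label{id}
V_{k+1}(z)+S_k=V_k(z)-2\sum_i\langle u_{i,k},\hat x_{i,k}-z\rangle+2\sum_i\|u_{i,k}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Expand the squared norm of $x_{j,k}-z=(x_{j,k}-x_{i,k+1})+(x_{i,k+1}-z)$, multiply by $a_{ij,k}$, and sum over $i,j$. Double stochasticity gives
\[
V_k(z)=S_k+2\sum_i\langle u_{i,k},x_{i,k+1}-z\rangle+V_{k+1}(z).
\]
Now substitute $x_{i,k+1}=\hat x_{i,k}-u_{i,k}$ in the inner product.
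\end{proof}

\begin{lemma}[Path inequality]\label{l2}
Let $K:=NQ(Q+1)/\underline a$ and $D:=\sum_{k=0}^Qd_k^2$. For every $n\ge0$,
\[
\sum_{k=0}^nd_k^2\le D+K\sum_{k=0}^nS_k .
\]
\end{lemma}
\begin{proof}
For $k>Q$, form an undirected graph on $[N]\times\{k-Q,\dots,k\}$ by joining $(j,t)$ to $(i,t+1)$ whenever $a_{ij,t}>0$. This graph is connected: the positive diagonals link all copies of each agent, and $\mathcal{G}_{k-Q}\cup\dots\cup\mathcal{G}_{k-1}$ links the agents. Hence any two vertices are joined by a path of fewer than $N(Q+1)$ distinct edges. Place the point $x_{i,t}$ at the vertex $(i,t)$. The triangle and Cauchy--Schwarz inequalities along such a path give
\[
d_k^2\le\frac{N(Q+1)}{\underline a}\sum_{t=k-Q}^{k-1}S_t .
\]
Sum over $Q<k\le n$; each $S_t$ occurs at most $Q$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $R_i:=Id-F_i$ and $R:=Id-F=\frac1N\sum_iR_i$. All these operators satisfy \eqref{coco}, and \eqref{dkm} says that $u_{i,k}=\alpha_kR_i\hat x_{i,k}$. After discarding finitely many iterations, assume $\alpha_k\le1/8$ for all $k$.

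\medskip
\noindent\emph{Step 1: the energy estimate.}
Fix $z\in\Fix(F)$, and set
\[
\gamma:=\sum_i\|R_iz\|,\qquad r_k:=\Big(\sum_i\|R_i\hat x_{i,k}-R_iz\|^2\Big)^{1/2}.
\]
Then $\sum_i\|R_i\hat x_{i,k}\|^2\le2r_k^2+2\gamma^2$. Also, by \eqref{coco} and $\sum_iR_iz=0$,
\[
2\sum_i\langle R_i\hat x_{i,k},\hat x_{i,k}-z\rangle
\ge r_k^2+2\sum_i\langle R_iz,\hat x_{i,k}-\bar x_k\rangle
\ge r_k^2-2\gamma d_k .
\]
Insert these two bounds in \eqref{id}. Since $4\alpha_k^2\le\alpha_k/2$ and $2\gamma\alpha_kd_k\le d_k^2/(2K)+2K\gamma^2\alpha_k^2$, the result is
\begin{equation}\label{energy}
V_{k+1}(z)+S_k+\tfrac12\alpha_kr_k^2\le V_k(z)+\varepsilon_k,\qquad
\varepsilon_k:=\frac{d_k^2}{2K}+c\,\alpha_k^2,
\end{equation}
where $c:=(2K+4)\gamma^2$. Summing over $k\le n$ and applying Lemma~\ref{l2} gives
\begin{equation}\label{sum}
\frac12\sum_{k=0}^n\Big(\frac{d_k^2}{K}+\alpha_kr_k^2\Big)\le V_0(z)+\frac DK+c\sum_{k=0}^\infty\alpha_k^2 .
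\end{equation}
Thus $\sum_k\varepsilon_k<\infty$, and by \eqref{energy} the sequence $V_k(z)-\sum_{t<k}\varepsilon_t$ is nonincreasing and bounded below. Consequently,
\begin{gather}
\sum_k\big(d_k^2+\alpha_kr_k^2\big)<\infty,\label{A}\\
V_k(z)\text{ converges for every }z\in\Fix(F).\label{B}
\end{gather}
In particular, $d_k\to0$ and all iterates are bounded.

\medskip
\noindent\emph{Step 2: the residual $\rho_k:=\|R\bar x_k\|$ tends to zero.}
Since $R\bar x_k=\frac1N\sum_i(R_i\bar x_k-R_iz)$ and each $R_i$ is $2$-Lipschitz, $\rho_k\le2d_k+r_k$. Hence $\sum_k\alpha_k\rho_k^2<\infty$ by \eqref{A}. Moreover, $\bar x_k-\bar x_{k+1}=\frac1N\sum_iu_{i,k}$ and $\|u_{i,k}\|\le\alpha_k\|R_i\hat x_{i,k}\|$. As the iterates are bounded and $R$ is Lipschitz, $|\rho_{k+1}-\rho_k|\le C\alpha_k$ for some constant $C$. Therefore
\[
|\rho_{k+1}^3-\rho_k^3|\le3C\alpha_k(\rho_k+C\alpha_k)^2\le6C\alpha_k\rho_k^2+6C^3\alpha_k^3 .
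\]
The right side is summable, so $\rho_k$ converges. Its limit is zero because $\sum_k\alpha_k\rho_k^2<\infty=\sum_k\alpha_k$.

\medskip
\noindent\emph{Step 3: the weak limit.}
Suppose that a subsequence of $(\bar x_k)$ converges weakly to $w$. By \eqref{coco},
\[
\|R\bar x_k-Rw\|^2\le2\langle R\bar x_k-Rw,\bar x_k-w\rangle .
\]
Along the subsequence, the left side tends to $\|Rw\|^2$ and the right side to $0$. So $w\in\Fix(F)$. If $w'$ is another such limit, then
\begin{equation}\label{op}
V_k(w)-V_k(w')=2N\langle\bar x_k,w'-w\rangle+N\big(\|w\|^2-\|w'\|^2\big)
\end{equation}
converges by \eqref{B}. Comparing its limits along the two subsequences gives $\langle w,w'-w\rangle=\langle w',w'-w\rangle$, that is, $w=w'$. The bounded sequence $(\bar x_k)$ thus has exactly one weak sequential cluster point, and $\bar x_k\rightharpoonup w$. Finally, $\|x_{i,k}-\bar x_k\|\le d_k\to0$, so $x_{i,k}\rightharpoonup w$ for every $i$.
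\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{p2}

The one additional tool is Doob's convergence theorem \cite{williams}, in this form: a supermartingale bounded below by a single integrable random variable converges almost surely to a finite limit.

\begin{proof}[Proof of Theorem \ref{t2}]
Shift the time index, including that of $\chi_k$, so that $\alpha_k\le1/8$. The events $\{\max_i\|x_{i,0}\|\le M\}$, $M=1,2,\dots$, belong to $\chi_0$ and exhaust the sample space. Conditioning on one of positive probability preserves \eqref{samp}, so the initial points may be assumed bounded. Each $x_{i,k}$ is then a bounded random variable, by induction on $k$.

Define $V_k$, $S_k$ and $d_k$ with the norm $\|\cdot\|_p$, and apply Lemmas \ref{l1} and \ref{l2} in $(\HH,\langle\cdot,\cdot\rangle_p)$. Keep the original norm in $\gamma$, $r_k$ and $\rho_k$. The $l$th block of $u_{i,k}$ is now $b_{il,k}\alpha_k(R_i\hat x_{i,k})_l$. For fixed $z\in\Fix(F)$, \eqref{samp} therefore gives
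\begin{align*}
\EE\big(\langle u_{i,k},\hat x_{i,k}-z\rangle_p\mid\chi_k\big)&=\alpha_k\langle R_i\hat x_{i,k},\hat x_{i,k}-z\rangle,\\
\EE\big(\|u_{i,k}\|_p^2\mid\chi_k\big)&=\alpha_k^2\|R_i\hat x_{i,k}\|^2 .
\end{align*}
These are the quantities estimated in Step~1. The bound $\|\hat x_{i,k}-\bar x_k\|\le d_k$ used there still holds, since $\|\cdot\|\le\|\cdot\|_p$. Hence
\[
\EE\big(V_{k+1}(z)+S_k\mid\chi_k\big)+\tfrac12\alpha_kr_k^2\le V_k(z)+\varepsilon_k .
\]
Taking expectations, summing and using Lemma~\ref{l2} yields \eqref{sum} with expectations on both sides. So \eqref{A} holds almost surely, and $\sum_k\varepsilon_k$ is integrable. The supermartingale $V_k(z)-\sum_{t<k}\varepsilon_t$ is bounded below by $-\sum_t\varepsilon_t$, and thus $V_k(z)$ converges almost surely.

Outside one null set, this convergence holds for all $z$ in a countable dense subset of $\Fix(F)$. It extends to all of $\Fix(F)$, because
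\[
\big|V_k(z)^{1/2}-V_k(z')^{1/2}\big|\le\sqrt N\,\|z-z'\|_p\qquad\text{for all }k .
\]
Almost every sample path therefore satisfies \eqref{A} for one fixed $z$, together with \eqref{B} and $\|u_{i,k}\|\le\alpha_k\|R_i\hat x_{i,k}\|$. Steps 2 and 3 use no other property of the iteration. They apply to each such path, with $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ in \eqref{op} and in the comparison following it.
\end{proof}

\end{document}
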